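# Skipping Replanning in Arbitrary POMDPs with Tight Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a Partially Observable Markov Decision Process (POMDP) normally replans after every observation. It may instead execute an open-loop action sequence and replan only when an observation leaves an allowed set. We determine how often it must then replan in the worst case, up to logarithmic factors, under arbitrary hidden motion noise and arbitrary sensors. The answer is a product of two quantities: the information $I$ that the sensor delivers, and the belief turnover $\Phi$, which counts the dimensions of the belief that motion noise overwrites. Every policy of every finite POMDP can be executed with $\tilde O(\Phi(1+I)/\varepsilon^2)$ expected planning sessions, while the law of the whole state–action trajectory changes by at most $\varepsilon$ in total variation. A three-state example shows that this is optimal in $\Phi$, $I$ and $\varepsilon$ simultaneously. The guarantee extends to continuous models with linear motion. Without allowed observation sets, exponentially more sessions can be necessary.

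## 1 Introduction

POMDPs describe an agent that acts on noisy measurements of a randomly moving state. Their optimal policies may react to every measurement, so online planners close the sense–plan–act loop at every step. Open-loop action sequences, or macro-actions, take the planner out of this loop for several steps at a time [2, 3].

Kong and Indelman [1] proposed a way to do this safely. A planning session outputs an action sequence together with *allowed observation sets*, and replanning is skipped while the observations stay in those sets. They give a sufficient condition for a skip to preserve the optimal action. It involves a product of likelihood ratios that deteriorates geometrically with the length of the skip, and it does not promise that any step will be skipped.

This leaves the basic question open: how many planning sessions does a mission need? The difficulty is that a policy can respond to arbitrarily weak observations, and its actions can be irreversible. Weak observations cannot be dropped, because together they may carry all the information. Nor can they simply be replayed later, because by then the hidden state and the sensing geometry have changed.

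We answer the question with an executor that samples the policy's future observations in advance. It draws them from a Gaussian *reservoir* of information about the state, and repays the reservoir with the real observations once they arrive. Motion noise makes the stored information stale. We show that a Kalman recursion with inflated process noise balances this staleness against the need to replan.

Our contributions are the following.

- **An upper bound for every finite POMDP.** Any policy can be reproduced to accuracy $\varepsilon$ with $\tilde O(\Phi(1+I)/\varepsilon^2)$ sessions (Theorem 1). No determinism, mixing, observability or action gap is assumed. The guarantee covers all bounded rewards and chance constraints at once.
- **A version for large and continuous state spaces**, in which turnover is measured in a space of features (Theorem 2).
- **A matching lower bound** $\Omega(\Phi I/\varepsilon^2)$ for all $\Phi\ge 2I\ge2$, valid for arbitrary replanning triggers (Theorem 3).
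- **An exponential separation** between plans with and without allowed observation sets (Proposition 1).

## 2 Related Work

**Open-Loop Planning.** He et al. [2] plan with macro-actions. Flaspohler et al. [3] and Laouar et al. [4] ignore observations whose value of information is below a threshold. They bound the resulting loss, but not the number of closed-loop steps that remain. For fully observed diffusions with Lipschitz data, holding the control constant for time $h$ loses $O(h^{1/4})$ in value [5, 6].

**Skipping Replanning.** Our execution model is that of [1]. Honda et al. [7] learn when to replan, without guarantees. Musavi et al. [8] bound the regret of an update schedule in time-varying MDPs and leave partial observability open. We know of no published tight bound on the number of sessions in general POMDPs.

**Simulated Feedback.** Several ingredients of our method come from elsewhere. Joulani et al. [9] run a learner on queued feedback, at the price of changing its action sequence. Raghavan et al. [10] synthesize Gaussian linear rewards from an earlier batch. Sample amplification [11] manufactures data through sufficient statistics. Pomatto et al. [12] use broad independent noise as a catalyst when comparing distributions. Counting policy updates by a log-determinant follows [13].

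## 3 POMDP Preliminaries

A POMDP is a tuple $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,r,b_0\rangle$ with horizon $L$. The spaces are finite unless stated otherwise. At time $t=0,\dots,L-1$ the agent takes action $a_t$, the state moves to $x_{t+1}\sim\mathbb P_T(\cdot|x_t,a_t)$, and the agent receives $z_{t+1}\sim\mathbb P_Z(\cdot|x_{t+1})$.

Fix a deterministic policy $\pi$, for instance an optimal one. A history is then determined by its observations $u=u_t=z_{1:t}$, and $u'$ denotes its parent $z_{1:t-1}$. Given $u$, the laws of $x_t$, $x_{t+1}$ and $z_{t+1}$ are the belief $b_t$, the propagated belief $b^-_{t+1}$ and the predictive law $p_u$.

A *plan* issued at time $t$ is a sequence $(a_t,\bar{\mathcal Z}_{t+1},a_{t+1},\dots,\bar{\mathcal Z}_{t+k},a_{t+k})$. Its actions are executed in order. A new *session* starts when some $z_s\notin\bar{\mathcal Z}_s$ or the plan is used up. An *executor* $\mathcal E$ chooses each plan as a randomized function of the entire past. We write $N$ for its number of sessions and define
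$$d(\mathcal E,\pi)=\mathrm{TV}\big(\text{law of }(x_{0:L},a_{0:L-1})\text{ under }\mathcal E,\ \text{the same under }\pi\big).$$
If $d(\mathcal E,\pi)\le\varepsilon$, the probability of any trajectory event, such as a collision, changes by at most $\varepsilon$. The expected return changes by at most $\varepsilon$ times the range of the return.

Below, $c$ and $C$ without subscripts are positive absolute constants, and $\preceq$ is the positive semidefinite order.

## 4 Skipping Replanning under Motion and Sensor Noise

### 4.1 Definition

The *information* of $\pi$ is
$$I=\sum_{t<L}\mathbb E_\pi\,\mathrm{KL}\big(\mathbb P_Z(\cdot|x_{t+1})\,\|\,p_{u_t}\big).$$
Its *turnover* is
$$\Phi=|\mathrm{supp}\,b_0|+\sum_{t<L}\mathbb E_\pi\varphi_t,\qquad
\varphi_t=\sum_{x'\in\mathrm{supp}\,b^-_{t+1}}\mathbb E\big[1-\mathbb P_T(x'|x_t,a_t)\,\big|\,x_{t+1}=x',\,u_t\big].$$
The summand is the probability, given arrival at $x'$, that repeating the last move would have led elsewhere. Thus $\varphi_t=0$ for a deterministic move, and $\varphi_t=|\mathrm{supp}\,b^-_{t+1}|-1$ when the new state is independent of the old one.

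For large models we measure both quantities through features. Here $\mathcal X$ and $\mathcal Z$ may be Borel spaces, with all objects measurable in $u$.

**Definition 1.** A *linear representation with tolerance $\eta$* assigns to each history $u=u_t$, $t<L$, square-integrable maps $\psi_u:\mathcal X\to\mathbb R^{d_u}$ and $g_u:\mathcal Z\to\mathbb R^{d_u}$ with $d_u\ge1$, and a matrix $A_u$. Almost surely under $\pi$:

1. $C_u=\mathbb E[\psi_u(x_{t+1})\psi_u(x_{t+1})^\top|u]$ is positive definite.
2. $\mathbb E[\psi_u(x_{t+1})\,|\,x_t,u]=A_u\psi_{u'}(x_t)$ for $t\ge1$.
3. $g_u$ has mean zero under $p_u$, and $\mathbb P_Z(\cdot|x_{t+1})$ is within total variation $\eta$ of the law proportional to $e^{g_u(z)\cdot\psi_u(x_{t+1})}p_u(dz)$.

Set $A_u=0$ at $t=0$, and put
$$w_u=\psi_u(x_{t+1})-A_u\psi_{u'}(x_t),\qquad W_u=\mathbb E[w_uw_u^\top|u],\qquad \Delta_u=\mathbb E_{p_u}[g_ug_u^\top],$$
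$$\Phi_\psi=\sum_{t<L}\mathbb E_\pi\operatorname{tr}(C_{u_t}^{-1}W_{u_t}),\qquad J=\sum_{t<L}\mathbb E_\pi\operatorname{tr}(C_{u_t}\Delta_{u_t}).$$
The term $t=0$ gives $\Phi_\psi\ge1$. Finally, let $\Gamma\ge1$ be an almost sure bound on $\operatorname{tr}(\Delta_{u_t}BW_{u_s}B^\top)$ for $s\le t$ and $B=A_{u_t}\cdots A_{u_{s+1}}$. It enters only through a logarithm.

### 4.2 Performance Guarantees

**Theorem 1.** For every finite POMDP, every policy $\pi$ and every $\varepsilon\in(0,\frac12]$, there is an executor with $d(\mathcal E,\pi)\le\varepsilon$ and
$$\mathbb E N\le C\,\frac{\Phi\,(1+I)}{\varepsilon^2}\,\log^5\frac L\varepsilon .$$

*Proof.* See Appendix IV, where it is derived from the next theorem.

**Theorem 2.** Let $\varepsilon\in(0,\frac12]$. If $\pi$ has a linear representation with tolerance $\eta\le\varepsilon^2/(100L)$, there is an executor with $d(\mathcal E,\pi)\le\varepsilon$ and
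$$\mathbb E N\le C\,\frac{\Phi_\psi\,(1+J)}{\varepsilon^2}\,\log^2\frac L\varepsilon\;\log(1+\Phi_\psi L\Gamma).$$

*Proof.* See Appendix III.

For example, let $x_{t+1}=F_{a_t}x_t+c_{a_t}+\text{noise}$ in $\mathbb R^d$, where the noise is independent and centered with covariance $Q\succ0$. Let the log-likelihood be linear in $x$ up to normalization, as for linear-Gaussian or logistic sensors. Then $\psi=(1,x)$ gives an exact representation, provided the second moments are finite, and
$$\Phi_\psi=d+1+\sum_{t\ge1}\mathbb E\operatorname{tr}\big(\mathrm{Cov}(x_{t+1}|u_t)^{-1}Q\big).$$
Turnover is here the share of the predicted uncertainty that comes from new motion noise, summed over directions and time.

**Corollary 1.** Suppose each action $a$ has a permutation $\sigma_a$ of $\mathcal X$ with $\mathbb P_T(\sigma_a(x)|x,a)\ge1-\rho\ge\frac12$. Suppose also that $\mathrm{KL}(\mathbb P_Z(\cdot|x)\|\mathbb P_Z(\cdot|x'))\le\kappa$ and $b_0(x)\ge b_{\min}$ for all $x,x'$. Then every policy has
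$$I\le\kappa L,\qquad \Phi\le|\mathcal X|\big(1+\log(1/b_{\min})+(3\rho+\kappa)L\big).$$

*Proof.* See Appendix IV.

If the control rate increases while $\rho L$ and $\kappa L$ stay fixed, the number of sessions therefore grows only polylogarithmically. This holds even when every action moves the state and changes what the sensor sees.

### 4.3 The Reservoir Executor

The executor runs $\pi$ on a *virtual history* $u$. It also keeps a vector $\xi$, the reservoir, and a matrix $G$. The intended invariant is that, given $u$ and the hidden trajectory, $\xi\sim\mathcal N(G\psi(x),\mathrm{Id})$ for the current state $x$.

The main tool lets us withdraw a whole adaptive sequence of weak observations from a Gaussian vector and repay them one at a time.

**Lemma 1 (Exchange).** Let $m\ge2$ be an integer and consider a tree of finite depth. Each internal vertex $v$ has a law $p_v$ on its children and a mean-zero function $f_v$ from its children to $\mathbb R^n$. Assume $|f_v|\le1/(4m)$, and $\sum_v\mathbb E|f_v|^2\le1/(4m)^2$ along every path. Write $p_v^\vartheta\propto e^{\vartheta\cdot f_v}p_v$.

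There are kernels $K_v(\cdot|\xi)$ from $\mathbb R^n$ to the leaves below $v$ with the following property, for every internal $v$ and every $|\vartheta|\le1$. Draw $\xi\sim\mathcal N(\vartheta,\mathrm{Id})$ and $\omega\sim K_v(\cdot|\xi)$, and let $c$ be the child of $v$ leading to $\omega$. Independently draw $c'\sim p_v^\vartheta$, and set
$$\xi'=\xi-f_v(c)+f_v(c').$$
Then $(c,\xi',\omega)$ is within total variation $3\cdot2^{-m/2}$ of the law in which $c\sim p_v^\vartheta$ and $\xi'\sim\mathcal N(\vartheta,\mathrm{Id})$ are independent and $\omega\sim K_c(\cdot|\xi')$.

*Proof.* See Appendix I.

**Parameters.** Set
$$\varepsilon_0=\frac\varepsilon{10},\quad \Lambda=\frac{\Phi_\psi}{\varepsilon_0^2},\quad \delta=\frac{\varepsilon_0^2}{1+J},\quad m=\Big\lceil2\log_2\frac L{\varepsilon_0^2}\Big\rceil,\quad \gamma=\frac1{8m}.$$
Along each history run the Kalman recursion
$$P_u^-=A_uP_{u'}A_u^\top+\Lambda W_u,\qquad P_u=\big((P_u^-)^{-1}+\delta\Delta_u\big)^{-1},\tag{1}$$
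which starts from $P^-_u=\Lambda C_u$ at $t=0$. Define
$$e_u=\operatorname{tr}\big((P_u^-)^{-1}W_u\big),\qquad \lambda_u=\operatorname{tr}(P_u\Delta_u),\qquad \theta_u=\Lambda e_u+\lambda_u/\gamma^2 .$$
Here $e_u$ measures how stale one move makes the reservoir, and $\lambda_u$ measures how much of it one observation uses.

**A session starting at the virtual history $v_0$.**

1. *Refresh.* With $A=A_{v_0}$, draw
$$y\sim\mathcal N\big(A(G^\top G)^{-1}G^\top\xi,\ P^-_{v_0}-A(G^\top G)^{-1}A^\top\big),$$
or $y\sim\mathcal N(0,P^-_{v_0})$ at time $0$. Set $G=(P_{v_0}^-)^{-1/2}$ and $\xi=Gy$.

2. *Pad.* Append the rows $(\delta\Delta_{v_0})^{1/2}$ to $G$, and as many fresh standard normal coordinates to $\xi$. The coordinates now present form the *exchange block* of this session.

3. *Draft.* Call the endpoint $v_k$ of a continuation $v_0,v_1,\dots,v_k$ *admissible* if it has length less than $L$, the matrices $A_{v_1},\dots,A_{v_k}$ are invertible, and $\theta_{v_1}+\dots+\theta_{v_k}\le\frac14$. For admissible $v=v_k$ put
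$$H_v=GA_{v_1}^{-1}\cdots A_{v_k}^{-1},\qquad f_v=H_v(H_v^\top H_v)^{-1}g_v,\qquad \bar{\mathcal Z}_v=\{z:|f_v(z)|\le\gamma\}.$$
In the draft tree, an admissible $v$ has children $vz$ with law $p_v(\cdot|\bar{\mathcal Z}_v)$, and its increment is $f_v$ centered under this law. Other vertices are leaves. Draw $\omega\sim K_{v_0}(\cdot|\xi)$. The plan lists the actions $\pi(v)$ and the sets $\bar{\mathcal Z}_v$ along the path to $\omega$. If $p_{v_0}(\bar{\mathcal Z}_{v_0})=0$, take $\bar{\mathcal Z}_{v_0}=\emptyset$ and plan the single action $\pi(v_0)$.

4. *Execute.* At a vertex $v\ne v_0$, first replace $G$ by $GA_v^{-1}$ and pad with $\Delta_v$, outside the exchange block. Execute $\pi(v)$ and receive $z$.
   - If $z\in\bar{\mathcal Z}_v$, let $z'$ be the drafted observation. Add $f_v(z)-f_v(z')$ to the exchange block and move to $vz'$. The session ends if this is a leaf.
   - Otherwise move to $vz$ and end the session.

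The updates in step 4 do not alter the plan, so they can wait for the next session. During execution the agent only tests $z\in\bar{\mathcal Z}_v$, exactly as in [1]. If the virtual history becomes impossible under $\pi$, or a cap on $N$ from Appendix III is reached, the executor finishes with one arbitrary uninterrupted plan.

## 5 Limits of Skipping Replanning

**Theorem 3.** Let $\Phi_0\ge2I_0\ge2$ and $0<\varepsilon\le c$. There is a POMDP with three states, two actions and two observations, and a policy $\pi$ with $\Phi\le C\Phi_0$ and $I\le CI_0$, such that every executor with $d(\mathcal E,\pi)\le\varepsilon$ has
$$\mathbb EN\ge c\,\Phi_0I_0/\varepsilon^2 .$$
There is also a POMDP with returns in $[0,1]$ in which every $\varepsilon$-optimal executor obeys this bound, while every policy has an exact linear representation with $\Phi_\psi\le C\Phi_0$, $J\le CI_0$ and $\Gamma\le C$. Both statements hold even if plans may be interrupted by arbitrary history-dependent rules.

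*Proof.* See Appendix V.

Thus Theorem 1 is tight up to logarithms, and Theorem 2 is tight even for an agent that cares only about its expected return. The next result shows that the allowed sets of [1] cannot be dispensed with.

**Proposition 1.** For every even $n$ there is a POMDP with returns in $[0,1]$ and horizon $L=\lfloor e^{n/128}\rfloor+1$ in which every policy has $\Phi=n$ and $I\le\log n$. Every executor that always uses $\bar{\mathcal Z}=\mathcal Z$ and has $\mathbb EN\le(L-1)/4$ loses at least $1/32$ in expected return.

*Proof.* See Appendix VI.

With allowed sets, Theorem 1 solves the same problem in $\mathrm{poly}(n,1/\varepsilon)$ sessions.

## 6 Conclusions

Up to logarithms, the worst-case number of planning sessions needed to reproduce a POMDP policy is turnover times information, divided by the squared tolerance.

The result has three limits. It counts the moments at which feedback must reach the planner, not processor time: a session evaluates $\pi$ along its draft, and we do not analyze the cost of sampling $K_v$. It is a worst-case statement, and it gives nothing once $\Phi(1+I)/\varepsilon^2$ exceeds $L$. Finally, we do not claim that $\varepsilon^{-2}$ is optimal in Theorem 1 when only additive rewards on the given state space matter.

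---

# Supplementary Material

## I Proof of Lemma 1

Let $\mu$ be the standard Gaussian density, $R=2m$ and $s_v=\mathbb E|f_v|^2$. Then $R|f_v|\le\frac12$, and $R^2\sum s_v\le\frac14$ along every path.

**Polynomials.** For a homogeneous polynomial $q$ of degree $j$, let $|q|$ be the Euclidean norm of its symmetric coefficient tensor. Symmetrization is an orthogonal projection, so $|qq'|\le|q||q'|$. Hence $\|q\|=\sum_jR^j|q_j|$ is submultiplicative on power series $q=\sum_jq_j$.

We use two standard facts [14]. First, $q(-\nabla)\mu=\mathsf h_q\,\mu$, where $\mathsf h_q$ lies in the $j$-th Wiener chaos and $\|\mathsf h_q\|_{L^2(\mu)}=\sqrt{j!}\,|q|$. Second, hypercontractivity gives $\|\mathsf h_q\|_{L^m(\mu)}\le(m-1)^{j/2}\|\mathsf h_q\|_{L^2(\mu)}$.

**Step 1: deconvolving the Gaussian.** Let $E_v(\zeta)=\mathbb Ee^{\zeta\cdot f_v}$. Since $f_v$ is centered,
$$\|E_v-1\|\le\sum_{j\ge2}R^j\,\mathbb E|f_v|^j/j!\le R^2s_v.$$
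For a leaf $\omega$, let $q_\omega=\prod E_v^{-1}$, the product being over the strict ancestors of $\omega$. Its constant term is $1$, and $\|q_\omega\|\le\prod(1-R^2s_v)^{-1}\le\frac43$. Define
$$\tilde\nu_\omega=\sum_{j<m}q_{\omega,j}(-\nabla)\mu=(1+r_\omega)\mu .$$
This function has integral $1$, and $\|r_\omega\|_{L^m(\mu)}\le\sum_{1\le j<m}m^j|q_{\omega,j}|\le\frac16$. Its negative part therefore has mass at most $\int|r_\omega|^m\mu\le6^{-m}$. Its normalized positive part $\nu_\omega$ satisfies $\|\nu_\omega-\tilde\nu_\omega\|_1\le2\cdot6^{-m}$.

**Step 2: reconvolving from any vertex.** Fix a vertex $v$. Walk from $v$ to a leaf $\omega$ according to the laws $p$. Let $V$ be the sum of the increments along this walk, plus one independent fresh increment from each strict ancestor of $v$. Given these, draw $Y\sim\nu_\omega$. We claim that
$$\mathrm{TV}(\text{law of }Y+V,\ \mu)\le2^{-m}.\tag{2}$$

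The vector $V$ is the final value of a martingale, and we bound it as in [15]. The Hessian of $\cosh(R|x|)$ is at most $R^2\cosh(R|x|)\,\mathrm{Id}$. An increment $f$ with variance $s$ thus satisfies
$$\mathbb E\cosh(R|x+f|)\le(1+\tfrac12e^{1/2}R^2s)\cosh(R|x|)\le e^{R^2s}\cosh(R|x|).$$
It follows that $\mathbb Ee^{R|V|}\le2e^{1/4}$.

Each factor $e^{\zeta\cdot f}/E(\zeta)$ has conditional mean one. So $\mathbb E[e^{\zeta\cdot V}q_\omega(\zeta)]=1$, and comparing degrees gives
$$\sum_{j+l<m}\mathbb E\big[q_{\omega,j}(\zeta)(\zeta\cdot V)^l/l!\big]=1.\tag{3}$$
Expand the translate by $V$ of $q_{\omega,j}(-\nabla)\mu$ to order $m-j-1$. By the integral form of Taylor's theorem, the remainder has $L^1$ norm at most $\sqrt{m!}\,|q_{\omega,j}|\,|V|^{m-j}/(m-j)!$. By (3), the expected main terms sum to $\mu$. Therefore
$$\|\mathbb E\,\tilde\nu_\omega(\cdot-V)-\mu\|_1\le\frac{\sqrt{m!}}{R^m}\cdot\frac43\cdot2e^{1/4}\le1.72\cdot2^{-m}.$$
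Adding $2\cdot6^{-m}\le0.23\cdot2^{-m}$ and halving proves (2).

**Step 3: the exchange.** Let $\Pi_v$ be the joint law of $(Y+V,\omega)$. Let $K_v$ be the conditional law of $\omega$ given $Y+V$.

Suppose $(\xi,\omega)\sim\Pi_v$ and $c'\sim p_v$. The exchange replaces the first increment of the walk by a fresh one. So $c\sim p_v$, and given $c$ the pair $(\xi',\omega)$ has law exactly $\Pi_c$. Applying (2) at $v$ and at $c$ proves the lemma for $\vartheta=0$, with error $2\cdot2^{-m}$.

For general $\vartheta$, the density of the experiment with respect to the case $\vartheta=0$ is
$$D=\frac{e^{\vartheta\cdot(\xi+f_v(c'))-|\vartheta|^2/2}}{E_v(\vartheta)}=\frac{e^{\vartheta\cdot(\xi'+f_v(c))-|\vartheta|^2/2}}{E_v(\vartheta)}.$$
This is a function of the output. It is also the density of the target law at $\vartheta$ with respect to the target law $\beta_0$ at $0$. Since $E_v\ge1$, we have $\int D^2d\beta_0\le e^{1+1/(2m)}<3.5$. Let $\alpha_0$ be the output law at $\vartheta=0$. By Cauchy–Schwarz, the distance at $\vartheta$ is
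$$\int D\,d(\beta_0-\alpha_0)_+\le\sqrt{3.5\cdot2\cdot2^{-m}}\le3\cdot2^{-m/2}.\qquad\square$$

## II Analysis of the Kalman Recursion

Let $\tilde C_u=\mathbb E[\psi_{u'}(x_t)\psi_{u'}(x_t)^\top|u]$. Then $C_u=A_u\tilde C_uA_u^\top+W_u$ and $\mathbb E[\tilde C_u|u']=C_{u'}$. If $P_{u'}\succ0$, a null vector of $P_u^-$ is annihilated by $A_u^\top$ and $W_u$, hence by $C_u$. So all matrices in (1) are positive definite. Write $\varphi_u=\operatorname{tr}(C_u^{-1}W_u)$.

**Lemma 2.** Along the history generated by $\pi$:

- (a) $\sum_t\mathbb E\,e_{u_t}\le3\varepsilon_0^2$.
- (b) $\sum_t\mathbb E\,\lambda_{u_t}\le6\Phi_\psi\log(1+\Phi_\psi L\Gamma)/\delta$.
- (c) The expected number of $t\ge1$ with $A_{u_t}$ not invertible is at most $2\Phi_\psi$.
- (d) For $U_t=\psi_{u_t}(x_{t+1})^\top P_{u_t}^{-1}\psi_{u_t}(x_{t+1})$, we have $\mathbb P(\max_tU_t>\frac34)\le6\varepsilon_0^2$.

*Proof.* (a) Drop the subscript $u$ and put $S=(P^-)^{-1}$. Expand
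$$(P_{u'}^{-1}-A^\top SA)\,P_{u'}\,(P_{u'}^{-1}-A^\top SA)\succeq0$$
and substitute $AP_{u'}A^\top=S^{-1}-\Lambda W$. This gives
$$A^\top(S+\Lambda SWS)A\preceq P_{u'}^{-1}.\tag{4}$$
Take the trace against $\tilde C$, and use $\Lambda SWS\preceq S$:
$$\operatorname{tr}(P_{u'}^{-1}\tilde C)\ge\operatorname{tr}\big((S+\Lambda SWS)(C-W)\big)\ge\operatorname{tr}(SC)-2e+\Lambda\operatorname{tr}(SWSC).$$
Cauchy–Schwarz gives $e^2\le\varphi\operatorname{tr}(SWSC)$, so $\Lambda\operatorname{tr}(SWSC)\ge4e-4\varphi/\Lambda$. Since $P^{-1}=S+\delta\Delta$, we obtain
$$\operatorname{tr}(P^{-1}C)+2e\le\operatorname{tr}(P_{u'}^{-1}\tilde C)+4\varphi/\Lambda+\delta\operatorname{tr}(\Delta C).$$
At $t=0$ this holds without the first term on the right, because $\operatorname{tr}(SC)=e=\varphi/\Lambda$. Taking expectations and telescoping yields
$$2\sum_t\mathbb Ee_{u_t}\le4\Phi_\psi/\Lambda+\delta J\le5\varepsilon_0^2.$$

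(b) Fix a complete history and index by time. Let $\hat P_t=P_t^--\Lambda W_t$, so that $\hat P_0=0$. Define backwards $O_t=\delta\Delta_t+A_{t+1}^\top O_{t+1}A_{t+1}$, with all terms of index $L$ equal to zero. Then
$$\det(\mathrm{Id}+P_t^-O_t)=\frac{\det P_t^-}{\det P_t}\,\det(\mathrm{Id}+\hat P_{t+1}O_{t+1}),$$
and
$$\log\frac{\det P_t^-}{\det P_t}=-\log\det(\mathrm{Id}-\delta P_t^{1/2}\Delta_tP_t^{1/2})\ge\delta\lambda_t.$$
Summing over $t$,
$$\delta\sum_t\lambda_t\le\sum_t\log\frac{\det(\mathrm{Id}+P_t^-O_t)}{\det(\mathrm{Id}+\hat P_tO_t)}.$$
Put $B=\mathrm{Id}+O_t^{1/2}P_t^-O_t^{1/2}$ and $X=\Lambda O_t^{1/2}W_tO_t^{1/2}$. The $t$-th summand equals $-\sum_j\log(1-r_j)$, where the $r_j$ are the eigenvalues of $B^{-1}X$.

Since $O_t^{1/2}B^{-1}O_t^{1/2}\preceq(P_t^-)^{-1}$, we have $\sum_jr_j\le\Lambda e_t$. Moreover $B\succeq\mathrm{Id}+X$ and $\operatorname{tr}X\le\Lambda\delta L\Gamma\le h:=\Phi_\psi L\Gamma$, so $r_j\le h/(1+h)$. By convexity and $h\ge1$, we get $-\log(1-r_j)\le2r_j\log(1+h)$. Hence
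$$\delta\sum_t\lambda_t\le2\Lambda\log(1+h)\sum_te_t,$$
and (b) follows from (a).

(c) The matrix $C^{-1/2}WC^{-1/2}=\mathrm{Id}-C^{-1/2}A\tilde CA^\top C^{-1/2}$ is positive semidefinite, so $\varphi_{u_t}\ge d_t-\operatorname{rank}A_t$. Consequently
$$\sum_{t\ge1}(d_{t-1}-\operatorname{rank}A_t)\le d_0+\sum_{t\ge1}(d_t-\operatorname{rank}A_t)\le\sum_{t\ge0}\varphi_{u_t}.$$
A non-invertible $A_t$, square or not, contributes at least one to one of the two rank sums.

(d) By (4) and condition 2 of Definition 1, $\mathbb E[U_t|x_{0:t},u_t]\le U_{t-1}+Y_t$. Here $U_{-1}=0$, and $Y_t\ge0$ has mean $\mathbb E[e_{u_t}+\delta\operatorname{tr}(\Delta_{u_t}C_{u_t})]$. Stopping when $U_t$ first exceeds $\frac34$ gives
$$\tfrac34\,\mathbb P(\max_tU_t>\tfrac34)\le\sum_t\mathbb EY_t\le4\varepsilon_0^2.\qquad\square$$

**Lemma 3.** At each admissible vertex $v$ of a session, $G^\top G\preceq\frac43(P_v^-)^{-1}$ just before padding. After padding,
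$$P_v^{-1}\preceq G^\top G\preceq\tfrac43P_v^{-1},\qquad H_v^\top H_v\succeq\tfrac34P_v^{-1}.$$
Moreover $p_v(\mathcal Z\setminus\bar{\mathcal Z}_v)\le\frac43\theta_v$, and the draft tree satisfies the hypotheses of Lemma 1.

*Proof.* At $v_0$ the matrix relations hold with equality and constant $1$. The definitions of $e_v$ and $\lambda_v$ give
$$(1-\Lambda e_v)P_v^-\preceq A_vP_{v'}A_v^\top\preceq P_v^-,\qquad (P_v^-)^{-1}\succeq(1-\delta\lambda_v)P_v^{-1}.$$
So each later step preserves the lower bound on $G^\top G$. It worsens the other two bounds by a factor of at most $(1-\theta_v)^{-1}$. Admissibility gives $\prod_{j\ge1}(1-\theta_{v_j})\ge\frac34$, which proves the matrix inequalities.

It follows that $\mathbb E_{p_v}|f_v|^2\le\frac43\lambda_v\le\frac43\gamma^2\theta_v$, and Markov's inequality bounds $p_v(\mathcal Z\setminus\bar{\mathcal Z}_v)$. For $v\ne v_0$ this probability is at most $\frac13$, so the conditional variance of $f_v$ is at most $2\gamma^2\theta_v$. At $v_0$ it is at most $\gamma^2$. The centered increments thus have norm at most $2\gamma=1/(4m)$, and total variance at most $\frac32\gamma^2$ along each path. $\square$

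In particular, the covariance in the refresh step is positive semidefinite, so the executor is well defined.

## III Proof of Theorem 2

Adding the effects of motion in total variation would be too costly. We use instead the triangular discrimination $\mathsf D(\alpha,\beta)=\int(p-q)^2/(p+q)$, where $p,q$ are densities of $\alpha,\beta$. It is an $f$-divergence, so Markov kernels do not increase it. By Cauchy–Schwarz, $\mathrm{TV}^2\le\mathsf D/2$.

**Lemma 4.** (i) $\mathsf D(\alpha,\beta')\le\mathsf D(\alpha,\beta)+6\,\mathrm{TV}(\beta,\beta')$.

(ii) Let a kernel $M$ append a fresh variable, and let $r\ge0$ be a function of all variables. Then
$$\mathsf D\big(\alpha\otimes M,\ r\cdot(\beta\otimes M)\big)\le\mathsf D(\alpha,\beta)+3\,\mathbb E_\beta|\mathbb E_Mr-1|+8\,\mathbb E_{\beta\otimes M}(\sqrt r-1)^2 .$$

*Proof.* Let $F(p,q)=(p-q)^2/(p+q)=q-3p+4p^2/(p+q)$. Then $|\partial_qF|\le3$, which gives (i). Also
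$$F(p,rq)-F(p,q)-q(r-1)\,\partial_qF(p,q)=\frac{4p^2q^2(r-1)^2}{(p+q)^2(p+rq)}.$$
Since $(p+q)(p+rq)\ge pq(1+r)$, the right side is at most $4q(r-1)^2/(1+r)\le8q(\sqrt r-1)^2$. Integrating first over the fresh variable gives (ii). $\square$

We apply (ii) with $r=e^{s\cdot\zeta-|s|^2/2}$, which shifts a standard normal vector $\zeta$ by $s$. For this $r$, we have $\mathbb E(\sqrt r-1)^2=2-2e^{-|s|^2/8}\le|s|^2/4$. There are two cases.

- **(A)** The fresh variable is $\zeta$. Then $\mathbb E_Mr=1$, and $\mathsf D$ grows by at most $2\,\mathbb E|s|^2$.
- **(B)** The fresh variable determines $s$, which is conditionally centered and independent of $\zeta$. Taylor's theorem gives $\|\mathbb E\mu(\cdot-s)-\mu\|_1\le\mathbb E|s|^2/\sqrt2$. So $\mathsf D$ grows by at most $5\,\mathbb E|s|^2$.

**The ideal law.** First consider the executor without a cap. Session boundaries, the current draft vertex $v$ and the matrix $G$ are all functions of the virtual history. This is because drafted observations lie in the allowed sets and interrupting ones do not.

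At each stage, let $\alpha$ be the actual joint law of the hidden trajectory, the virtual history, $\xi$, and the draft if there is one. Let $\beta$ be the following ideal law.

- The trajectory and the history are generated by $\pi$.
- Given them, $\xi\sim\mathcal N(G\psi(x),\mathrm{Id})$, where $\psi(x)$ is the feature vector of the current state.
- The draft is drawn from $K_v$ applied to the exchange block.

We send both processes to a cemetery state as soon as $U_t>\frac34$. Each operation applies the same kernel to $\alpha$ and $\beta$. We then use Lemma 4 to restore the ideal form of $\beta$.

*Motion.* After the refresh, or after $G$ is replaced by $GA_u^{-1}$, the reservoir under $\beta$ is $\mathcal N(GA_u\psi_{u'}(x_t),\mathrm{Id})$. Now $x_{t+1}$ is drawn. The ideal law requires the shift $s=Gw_u$, which is conditionally centered by Definition 1. The law of the draft given $\xi$ does not change. By (B) and Lemma 3, the cost is at most $5\cdot\frac43\,\mathbb Ee_u\le7\,\mathbb Ee_u$. At time $0$ the reservoir is fresh noise, so (A) applies and costs $2e_u$.

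*Padding.* The new coordinates require the shift $(\delta\Delta_u)^{1/2}\psi_u(x_{t+1})$. By (A), the cost is at most $2\delta\,\mathbb E\operatorname{tr}(\Delta_uC_u)$.

*Observation.* Condition on the trajectory and the history. Under $\beta$, the exchange block has mean $\vartheta=H_u\psi_u(x_{t+1})$. We have $|\vartheta|^2\le\frac43U_t\le1$ and $\vartheta\cdot f_u=g_u\cdot\psi_u(x_{t+1})$.

Suppose first that $z$ has exactly the tilted law of Definition 1. If $z\notin\bar{\mathcal Z}_u$, it is copied to the virtual history and $\xi$ is untouched, as the ideal law requires. Given $z\in\bar{\mathcal Z}_u$, Lemma 1 applies. Replacing the tilted law by $\mathbb P_Z$, in both the kernel and the target, adds $2\eta$. The image of $\beta$ is thus within $2\eta+3\cdot2^{-m/2}\le5\varepsilon_0^2/L$ of the next ideal law. By Lemma 4(i), the cost is at most $30\varepsilon_0^2/L$.

**Total error.** Summing these costs and using Lemma 2(a) gives
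$$\mathsf D\le(21+2+30)\,\varepsilon_0^2.$$
The stopped processes are therefore within $5.2\,\varepsilon_0$ in total variation. Removing the cemetery adds at most its probability under $\pi$, which is at most $6\varepsilon_0^2$ by Lemma 2(d). Hence the joint law of the trajectory and the virtual history is within $6\varepsilon_0$ of that under $\pi$. In both processes the actions are the same function of this history.

**Number of sessions.** Regard $N$ as a function of the history and evaluate it under $\pi$. Each session after the first has one of three causes.

- An observation falls outside its allowed set. By Lemma 3, this happens at most $\frac43\,\mathbb E\sum_t\theta_{u_t}$ times in expectation.
- The matrix $A_u$ is not invertible. By Lemma 2(c), this happens at most $2\Phi_\psi$ times in expectation.
- The sum of the $\theta$'s exceeds $\frac14$. These sums run over disjoint time intervals, so this happens at most $4\sum_t\theta_{u_t}$ times.

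By Lemma 2(a,b),
$$\mathbb E_\pi N\le n_0:=1+20\,\Phi_\psi+\frac{36\,\Phi_\psi\log(1+\Phi_\psi L\Gamma)}{\delta\gamma^2}.$$
Now cap the number of sessions at $n_0/\varepsilon_0$. By Markov's inequality, the cap affects only histories of $\pi$-probability at most $\varepsilon_0$. So $d(\mathcal E,\pi)\le7\varepsilon_0\le\varepsilon$. Under the actual process,
$$\mathbb EN\le1+n_0+6\varepsilon_0\cdot n_0/\varepsilon_0=1+7n_0.$$
Substituting $\delta$ and $\gamma$ completes the proof. $\square$

## IV Proofs of Theorem 1 and Corollary 1

**Theorem 1.** If $\Phi\ge L$, replan at every step. Otherwise let $\eta=\varepsilon^2/(100L)$ and $K=\log(1/\eta)$.

Let $\psi_u(x)$ be the indicator vector of $x$, with coordinates indexed by $\mathrm{supp}\,b^-_{t+1}$. For $t\ge1$, let column $x$ of $A_u$ be $\mathbb P_T(\cdot|x,a_t)$ if $b_t(x)>0$, and zero otherwise. Then $C_u=\mathrm{diag}(b^-_{t+1})$ and
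$$\operatorname{tr}(C_u^{-1}W_u)=\sum_{x'}\Big(1-\sum_x\frac{b_t(x)\,\mathbb P_T(x'|x,a_t)^2}{b^-_{t+1}(x')}\Big)=\varphi_t .$$
At $t=0$ the trace is $|\mathrm{supp}\,b_1^-|$. This is at most $|\mathrm{supp}\,b_0|+\varphi_0$, because $b_0(x)\mathbb P_T(x'|x,a_0)\le b_1^-(x')$. Hence $\Phi_\psi\le\Phi$.

For $z\in\mathrm{supp}\,p_u$, put $r_x(z)=\mathbb P_Z(z|x)/p_u(z)$ and $\ell_x=\log\max(r_x,\eta)$. Let coordinate $x$ of $g_u$ be $\ell_x-\mathbb E_{p_u}\ell_x$. Observations outside $\mathrm{supp}\,p_u$ are never allowed. The measure $e^{\ell_x}p_u$ equals $\mathbb P_Z(\cdot|x)$ plus mass at most $\eta$, so the representation has tolerance $\eta$.

We have $|\ell_x|\le2K|\sqrt{r_x}-1|$. For $r_x\ge1$ this follows from $\log s\le s-1$. For $r_x<1$ it follows from the convexity of $-2\log s$ on $[\sqrt\eta,1]$, together with $\eta\le\frac14$. Since the squared Hellinger distance is at most the KL divergence,
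$$(\Delta_u)_{xx}\le4K^2\min\big\{2,\ \mathrm{KL}(\mathbb P_Z(\cdot|x)\,\|\,p_u)\big\}.$$
Therefore $J\le4K^2I$, and $y^\top\Delta_uy\le8K^2\|y\|_1^2$ for all $y$. Each $A_u$ is a contraction in $\ell_1$ and $\|w_u\|_1\le2$, so we may take $\Gamma=32K^2$. Theorem 2 now gives the bound. $\square$

**Corollary 1.** The bound on $I$ follows from the convexity of KL.

All beliefs have full support. From each $\bar x_0\in\mathcal X$ follow the nominal path $\bar x_{t+1}=\sigma_{a_t}(\bar x_t)$. At each time these paths occupy every state exactly once. The summand of $\varphi_t$ at $\bar x_{t+1}$ is at most $\rho+q_t$, where $q_t=\mathbb P(x_t\ne\bar x_t\,|\,x_{t+1}=\bar x_{t+1},u_t)$. By Bayes' rule,
$$q_t\le-\log(1-q_t)\le\log b^-_{t+1}(\bar x_{t+1})-\log b_t(\bar x_t)+2\rho,$$
$$\mathbb E\big[\log b^-_{t+1}(\bar x_{t+1})-\log b_{t+1}(\bar x_{t+1})\,\big|\,u_t\big]=\mathrm{KL}\big(p_{u_t}\|\,\mathbb P_Z(\cdot|\bar x_{t+1})\big)\le\kappa .$$
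Telescoping gives $\sum_t\mathbb Eq_t\le\log(1/b_{\min})+(2\rho+\kappa)L$. Now sum over $\bar x_0$. $\square$

## V Proof of Theorem 3

**The model.** Let $q=I_0/\Phi_0\le\frac12$ and $g=C_1\varepsilon/\sqrt{I_0}$, where the constant $C_1$ is fixed below. Take $\varepsilon$ small enough that $C_1\varepsilon\le\frac12$. Set $T=\lceil\Phi_0/g^2\rceil$ and $L=T+1$.

The states are $0,+1,-1$, and $b_0=(1-q,\frac q2,\frac q2)$. At each step, whatever the action, the state is redrawn from $b_0$ with probability $g^2$ and otherwise stays. Observations and actions are signs, and $\mathbb P_Z(z|x)=(1+gzx)/2$. The policy is $a_0=1$ and $a_t=z_t$ for $t\ge1$.

Corollary 1 with $\rho=g^2$ and $\kappa=3g^2$ gives $\Phi\le C\Phi_0$. A sign with mean $y$ has divergence at most $y^2$ from a fair sign. Mutual information is at most the average divergence from any fixed law, so $I\le Lqg^2\le CI_0$.

**The statistic.** Call $t\in[1,T]$ an *entry* if $x_{t-1}=0$ and $x_t\ne0$. Let $\mathcal S$ consist of the pattern $(|x_t|)_{t\le T}$ and the signs $a_tx_t$ at the entries. The law of the pattern does not depend on the agent. Let $\mathsf U$ be the law of $\mathcal S$ in which, given the pattern, these signs are independent and fair. Put $M=g^2qT\in[I_0,2I_0]$.

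**Under $\pi$.** Given the pattern, the signs are independent with mean $g$. The number $R$ of entries has mean $(1-q)M\ge M/2$. It is dominated by a binomial variable of mean $M$, so $\mathbb ER^2\le2M^2$. The Paley–Zygmund inequality gives $\mathbb P(R\ge M/4)\ge\frac1{32}$.

It is standard that $k$ independent signs of mean $g$ are at total variation at least $c\min(1,g\sqrt k)$ from fair ones. Since $g\sqrt M\le1$, there is an absolute constant $c_1>0$ with
$$\mathrm{TV}(\mathcal S^\pi,\mathsf U)\ge c_1g\sqrt M.\tag{5}$$

**Under an executor.** Let $n_t=1$ if at least one of the two values of $z_t$ would start a session at time $t$, and $n_t=0$ otherwise. This variable is determined by $z_{1:t-1}$ and the executor's random seed. If $n_t=0$, then $a_t$ does not depend on $z_t$, whatever the interruption rule.

Condition on the pattern, the seed and everything before an entry $t$. By sign symmetry, $z_t$ is fair and $\mathbb E[x_t|z_t]=gz_t$. So the conditional mean of $a_tx_t$ is at most $gn_t$ in absolute value. The chain rule and convexity give
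$$\mathrm{KL}(\mathcal S^{\mathcal E}\|\mathsf U)\le g^2\sum_t\mathbb E[n_t\mathbf 1\{t\text{ is an entry}\}]=g^4q\sum_t\mathbb E[n_t\mathbf 1\{x_{t-1}=0\}]\le2g^4q\,\mathbb EN.$$
The last step holds because $z_t$ is fair given the past and $x_{t-1}=0$. By Pinsker's inequality,
$$\mathrm{TV}(\mathcal S^{\mathcal E},\mathsf U)\le g\sqrt{M\,\mathbb EN/T}.\tag{6}$$

Take $C_1=4/c_1$. If $\mathbb EN\le c_1^2T/4$, then (5) and (6) give
$$\mathrm{TV}(\mathcal S^{\mathcal E},\mathcal S^\pi)\ge\tfrac12c_1g\sqrt M\ge2\varepsilon.$$
Since $T\ge\Phi_0I_0/(C_1\varepsilon)^2$, the first statement follows.

**Expected return.** The laws of $\mathcal S$ under executors with $\mathbb EN\le c_1^2T/4$ form a convex subset of a finite-dimensional simplex. By the minimax theorem, a single function $F$ with values in $[0,1]$ satisfies $\mathbb E_\pi F(\mathcal S)-\mathbb E_{\mathcal E}F(\mathcal S)\ge2\varepsilon$ for all of them.

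Enlarge the state so that it records the trajectory, and pay $F(\mathcal S)$ at the last step. Each of these executors is then at least $2\varepsilon$ below optimal.

For any policy, apply the representation of Appendix IV to the three-valued component, with $\eta=\frac14$. All ratios $r_x$ are at least $\frac13$, so no truncation occurs and the representation is exact. Its parameters do not depend on the policy, and they satisfy $\Phi_\psi\le C\Phi_0$, $J\le CI_0$ and $\Gamma\le C$. $\square$

## VI Proof of Proposition 1

Let $k=L-1$. There are balanced vectors $v_1,\dots,v_k\in\{\pm1\}^n$ with $|v_s\cdot v_t|\le n/4$ for $s\ne t$. Indeed, for independent uniform vectors of the form $(y,-y)$, Hoeffding's inequality bounds the failure probability by $\binom k2\cdot2e^{-n/64}<1$.

A hidden index $i$ is uniform on $\{1,\dots,n\}$ and never changes. At each time $t\in[1,k]$, independently, the sensor emits the *signal* $v_t(i)$ with probability $p/k$, where $p=\frac14$. Otherwise it emits a blank. The agent may commit once to a sign $a$. Committing at time $t$ earns $(1+av_t(i))/2$, and never committing earns $\frac12$. Motion is deterministic, so $\Phi=n$ and $I\le\log n$.

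Write the expected return as $(1+Y)/2$. Committing to the first signal as it arrives gives $Y\ge p-p^2/2$.

Now suppose that always $\bar{\mathcal Z}=\mathcal Z$. Whether a session starts at time $t$ is then decided before $z_t$ is seen. The action at time $t$ depends only on the seed, on $z_{1:t-1}$, and on $z_t$ if a session starts at $t$. Given this information, the mean of $v_t(i)$ is $0$ if no signal has been seen. It is at most $\frac14$ in absolute value if exactly one signal has been seen, at an earlier time. Every other case requires two signals, or a signal at the start of a session. Hence
$$Y\le\frac p4+\frac{p^2}2+\frac pk\,\mathbb EN.$$
If $\mathbb EN\le k/4$, the gap in $Y$ is at least $p/2-p^2=\frac1{16}$. The gap in expected return is therefore at least $\frac1{32}$. $\square$
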